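\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pv}{\mathbf P}
\newcommand{\Qv}{\mathbf Q}
\newcommand{\Zv}{\mathbf Z}
\newcommand{\Lap}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\TI}{T_{\mathrm I}}
\newcommand{\TII}{T_{\mathrm{II}}}
\newcommand{\JI}{J_{\mathrm I}}
\newcommand{\JII}{J_{\mathrm{II}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of the $\beta$-$\gamma$ iteration on the whole polytope of bipartite degree sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We will study the iteration by which Bolla and Elbanna fit the $\beta$-$\gamma$ (Rasch) model to an $m\times n$ binary table. Their theorem gives convergence, without a rate, for margins in the relative interior of the polytope of bipartite degree sequences. We remove this hypothesis and determine the rate. After $t$ steps from the all-one start, the mean error of the fitted probabilities and the log-likelihood deficit per entry are at most $Ct^{-1/3}$. The constant depends neither on the margins nor on the size of the table, and the exponent is best possible. On the boundary, every parameter is asymptotic to a constant times an explicit power of $t$. For integer margins in the interior, the convergence is geometric with ratio $1-\Omega(1/(mn\min\{m,n\}))$, which is optimal for square tables. The results are applied to the multipartite loglinear graph model.

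\section{Introduction}

Network models with the degrees as sufficient statistics have one parameter per vertex, and their likelihood equations are usually solved by fixed-point iterations. For undirected graphs, such an iteration was analysed in~\cite{CDS,Csiszar}. For bipartite graphs the corresponding model is that of Rasch, also called the \textit{$\beta$-$\gamma$ model}. Bolla and Elbanna~\cite{BE} gave an alternating iteration for it, and used it in the inner cycle of an EM algorithm for a heterogeneous block model.

The main theorem of~\cite{BE} states that this iteration converges to the maximum likelihood (ML) estimate if the margins lie in the relative interior of the polytope of bipartite degree sequences. No rate is given. Moreover, the hypothesis fails for several blocks of the real data processed in~\cite{BE}. For that case it is remarked there, without proof, that the coordinates not escaping to infinity still converge.

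Here we treat the same iteration on the closed polytope. Let $k=\min\{m,n\}$.
\begin{itemize}
\item From the all-one start, the log-likelihood deficit and the $\ell_1$-error of the fitted table are $O(mn\,t^{-1/3})$, and the $\ell_1$-error of its margins is $O(mn\,t^{-2/3})$, with absolute constants (Theorem~\ref{main}). All three orders are attained until $t$ is of order $k^3$ (Theorem~\ref{lower}).
\item For all margins, the parameters converge after division by explicit powers of $t$ (Theorem~\ref{power}). In the interior the exponents vanish, which is the theorem of~\cite{BE}. On the boundary it can happen that no parameter has a finite positive limit.
\item For an observed table with interior margins, the convergence is geometric from every start, with ratio $1-\Omega(1/(mnk))$. For $m=n$ this order is optimal (Theorem~\ref{geom}).
\end{itemize}

The rates known to us for related iterations deteriorate near the boundary. In~\cite{CDS}, the ratio of geometric convergence depends on the sup norm of the ML estimate, and the bounds of~\cite{VYZ} for the Bradley--Terry model also involve the range of the parameters. In~\cite{LM}, the authors obtain a dimension-free geometric rate for a generalized Sinkhorn algorithm, as well as stability of the fitted table. They assume \textit{tame} margins, which for binary tables means that the fitted probabilities stay away from 0 and 1. Our results need no such assumption.

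Diverging parameters have been studied for other algorithms. In~\cite{CSS}, iterative scaling for logistic regression is shown to converge without a finite optimum, and~\cite{Soudry} finds logarithmic growth for gradient descent on separable data. For Sinkhorn's algorithm on a fixed asymptotically scalable matrix, Wang~\cite{Wang1,Wang2} proves the rate $O(\log t/t)$ and then $O(1/t)$. Holmes~\cite{Holmes} determines the exact asymptotics when there are two blocks. This is the closest precedent of Theorem~\ref{power}, in which the number of blocks is arbitrary. He~\cite{He} bounds the global complexity of Sinkhorn's algorithm in terms of the spectral gap at the solution. In Theorem~\ref{geom} the gap itself is bounded by the size of the table alone. We know of no earlier counterpart of the exponent $1/3$.

Several of our tools are borrowed. Nonexpansiveness of the iteration is in~\cite{BE}, following~\cite{CDS,Csiszar}. Monotonicity of the $\ell_1$-error is familiar from proportional fitting~\cite{PS}. The scheme of combining descent, a bound on the iterates and convexity is used for Sinkhorn's algorithm in~\cite{DGK}, see also~\cite{Wang1}. Our cut estimate is a continuous form of the layering argument for unit-capacity flows~\cite{ET}. Stability estimates for binary tables determined by their margins occur in discrete tomography~\cite{vD}.

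The rest of the paper runs as follows. Section~\ref{blocks} introduces the iteration, two lemmas on cuts, and the limit table. Section~\ref{conv} contains the four theorems and their proofs. Section~\ref{appl} gives applications and examples, and Section~\ref{conc} concludes.

\section{\label{blocks}The building blocks}

The notation $x\lesssim y$ means $x\le Cy$ with an absolute constant $C$. The norm $\|\cdot\|_1$ of a matrix is the sum of the absolute values of its entries. For a vector $f$ we put $\osc f=\max f-\min f$. Inequalities and products of vectors, and the addition of a constant to a vector, are meant coordinatewise.

\subsection{The $\beta$-$\gamma$ model and its iteration}

In the model, the entries of an $m\times n$ binary table are independent, and the odds of entry $(i,j)$ are $b_ig_j$. The polytope ${\cal P}_{m,n}$ of bipartite degree sequences consists of the margins $(\mathbf r,\mathbf c)$ of the matrices $(a_{ij})\in[0,1]^{m\times n}$. The ML estimate exists exactly for margins in the relative interior of ${\cal P}_{m,n}$, see~\cite{RPF} and its supplement.

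We fix such a matrix $(a_{ij})$. Its margins need not be integers. We assume throughout that they are positive, since a zero row or column gets parameter 0 and can be deleted. From positive initial values, the iteration of~\cite{BE} is
\begin{equation}\label{iter}
b_i^{(t)}=\frac{r_i}{\sum_j\bigl(1/g_j^{(t-1)}+b_i^{(t-1)}\bigr)^{-1}},\qquad
g_j^{(t)}=\frac{c_j}{\sum_i\bigl(1/b_i^{(t)}+g_j^{(t-1)}\bigr)^{-1}} .
\end{equation}

Let $V$ be the disjoint union of the rows and the columns. The letter $i$ always denotes a row, $j$ a column, and $u,v$ arbitrary vertices of $V$. We write $u\sim v$ if one is a row and the other a column. Put $d_i=r_i$, $d_j=c_j$, $N_i=n$ and $N_j=m$, so that $d_v\le N_v$ and $\sum_vN_v=2mn$. Let $\|f\|_d^2=\sum_vd_vf_v^2$. We use the coordinates
$$
\theta_i=\ln b_i,\qquad \theta_j=-\ln g_j,\qquad
p_{ij}(\theta)=\sigma(\theta_i-\theta_j),\quad\text{where }\sigma(x)=\frac1{1+e^{-x}} .
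$$
The fitted table is $\Pv(\theta)=(p_{ij}(\theta))$, and $D_v(\theta)$ are its row and column sums. The negative log-likelihood
\begin{equation}\label{F}
\begin{aligned}
F(\theta)&=-\sum_{i,j}\bigl[a_{ij}\ln p_{ij}+(1-a_{ij})\ln(1-p_{ij})\bigr]\\
&=\sum_{i,j}\ln(1+e^{\theta_i-\theta_j})-\sum_ir_i\theta_i+\sum_jc_j\theta_j
\end{aligned}
\end{equation}
is nonnegative, convex, and unchanged by adding a constant to $\theta$. The \textit{residual} $\Delta=-\nabla F$ has the coordinates $\Delta_i=r_i-D_i$ and $\Delta_j=D_j-c_j$, which sum to zero.

Now~(\ref{iter}) reads $\theta^{(t)}=T\theta^{(t-1)}$ with $T=\TII\TI$. The half-step $\TI$ adds $\ln(r_i/D_i)$ to each $\theta_i$, and $\TII$ adds $\ln(D_j/c_j)$ to each $\theta_j$. Transposing the table and changing the sign of $\theta$ exchanges the two half-steps. We write
$$
\Pv^{(t)}=\Pv(\theta^{(t)}),\quad \Delta^{(t)}=\Delta(\theta^{(t)}),\quad
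E_t=F(\theta^{(t)})-\inf F,\quad \omega=\|\theta^{(0)}\|_\infty .
$$
Thus $\omega=0$ for the all-one start. For $d,D>0$, let
\begin{equation}\label{K}
K(d,D)=D-d-d\ln\frac Dd=\int_d^D\frac{x-d}{x}\,dx\ge\frac{(D-d)^2}{2\max\{d,D\}} .
\end{equation}

\begin{lemma}\label{half}
Each half-step has the following properties.
\begin{itemize}
\item[(a)] It preserves order, commutes with adding a constant, and is nonexpansive in the sup norm.
\item[(b)] It decreases $F$ by at least the sum of $K(d_v,D_v)$ over the updated vertices.
\item[(c)] For an updated vertex, the new $D_v$ lies between the old one and $d_v$. The norm $\|\Delta\|_1$ does not increase.
\end{itemize}
\end{lemma}

\begin{proof}
For an updated vertex $v$, the nonzero entries of the Jacobian are
\begin{equation}\label{jac}
\frac{\partial\theta'_v}{\partial\theta_v}=\frac{\sum_{u\sim v}p_{uv}^2}{D_v},\qquad
\frac{\partial\theta'_v}{\partial\theta_u}=\frac{p_{uv}(1-p_{uv})}{D_v}\quad(u\sim v),
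\end{equation}
where $p_{ji}$ means $p_{ij}$. So the Jacobian is a stochastic matrix, which gives (a).

For the rest it suffices to consider $\TI$. With $x_i=r_i/D_i$, the change of $F$ is
$$
\sum_{i,j}\ln\bigl(1+p_{ij}(x_i-1)\bigr)-\sum_ir_i\ln x_i
\le\sum_i\bigl[D_i(x_i-1)-r_i\ln x_i\bigr]=-\sum_iK(r_i,D_i).
$$
The new entry $p'_{ij}=x_ip_{ij}/(1-p_{ij}+x_ip_{ij})$ lies between $p_{ij}$ and $x_ip_{ij}$. Hence the new row sum lies between $D_i$ and $r_i$, and $|\Delta_i|$ drops by exactly $\sum_j|p'_{ij}-p_{ij}|$. Meanwhile $|\Delta_j|$ grows by at most $\sum_i|p'_{ij}-p_{ij}|$.
\end{proof}

Put $G_t=\sum_vK(d_v,D_v(\theta^{(t)}))$ for $t\ge1$. By (b), the row terms of $G_t$ add up to at most the decrease of $F$ in the next half-step. By (b) and (c), the column terms add up to at most its decrease in the preceding half-step. Using also~(\ref{K}) and the Cauchy--Schwarz inequality, we obtain
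\begin{equation}\label{G}
\sum_{t'>t}G_{t'}\le E_t,\qquad \|\Delta^{(t)}\|_1^2\le4mn\,G_t .
\end{equation}

\subsection{Cuts along the parameter line}

For $\theta\in\R^V$ and $s\in\R$, define
$$
S_s=\{v:\theta_v>s\},\qquad X(s)=\sum_ie^{-|\theta_i-s|},\qquad Y(s)=\sum_je^{-|\theta_j-s|} .
$$
For a vector $f$ and $S\subset V$, we write $f(S)=\sum_{v\in S}f_v$.

\begin{lemma}\label{cut}
For all $\theta$ and $s$,
\begin{equation}\label{cuteq}
\Delta(S_s)\le\sum_{i\in S_s,\,j\notin S_s}(1-p_{ij})+\sum_{i\notin S_s,\,j\in S_s}p_{ij}\le X(s)Y(s).
\end{equation}
For every $R>0$ there is a set $U\subset\R$ of measure at most $R/2$ such that
$$
\int_{\R\setminus U}\sqrt{X(s)Y(s)}\,ds\le2\sqrt{mn}\,e^{-R/(8k)} .
$$
\end{lemma}

\begin{proof}
The pairs inside $S_s$ cancel in $\Delta(S_s)$, leaving
$$
\Delta(S_s)=\sum_{i\in S_s,\,j\notin S_s}(a_{ij}-p_{ij})+\sum_{i\notin S_s,\,j\in S_s}(p_{ij}-a_{ij}).
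$$
This gives the first inequality. Each term in the middle of~(\ref{cuteq}) equals $\sigma(-|\theta_i-\theta_j|)$. It is at most $e^{-|\theta_i-s|}e^{-|\theta_j-s|}$, because $s$ lies between $\theta_i$ and $\theta_j$.

Suppose $k=n$, the other case being symmetric. Let $U$ consist of the points within distance $R/(4k)$ of some $\theta_j$. Then $\int_\R X=2m$ and $\int_{\R\setminus U}Y\le2ne^{-R/(4k)}$, and the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{lemma}\label{flow}
Let $\Zv=(z_{ij})$ be a matrix and $f\in\R^V$ a vector such that $z_{ij}(f_i-f_j)>0$ whenever $z_{ij}\ne0$. Let $\delta$ be the sum of the absolute values of the row and column sums of $\Zv$. Then $\|\Zv\|_1\le k\delta$. If all $|z_{ij}|\le1$, then also $\|\Zv\|_1\le2\sqrt{mn\delta}$.
\end{lemma}

\begin{proof}
List $V$ in nondecreasing order of $f$, and cut the list anywhere. The sum of $|z_{ij}|$ over the separated pairs equals the total of the row sums minus the total of the column sums in the upper part. The row sums and the negated column sums add up to zero over $V$, so this is at most $\delta/2$.

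Given an integer $h\ge1$, cut just before and just after every $h$-th row of the list. These are at most $2m/h$ cuts, and each column is separated from all but at most $h-1$ rows. For $h=1$ we get $\|\Zv\|_1\le m\delta$, and symmetrically $\|\Zv\|_1\le n\delta$. If all $|z_{ij}|\le1$, we get $\|\Zv\|_1\le m\delta/h+n(h-1)$. For $\delta>0$, choose $h=\lceil\sqrt{m\delta/n}\,\rceil$.
\end{proof}

Let $\cal M$ be the closure of $\{\Pv(\theta):\theta\in\R^V\}$. Apply the lemma to $\Zv=\Pv(\theta)-\Pv(\theta')$ with $f=\theta-\theta'$, and pass to limits. We find that if the margins of $\Pv,\Pv'\in\cal M$ are at $\ell_1$-distance $\delta$, then
\begin{equation}\label{stab}
\|\Pv-\Pv'\|_1\le\min\{k\delta,\ 2\sqrt{mn\delta}\}.
\end{equation}

\subsection{\label{ext}The extended ML estimate}

The likelihood can always be nearly maximized with moderate parameters.

\begin{lemma}\label{box}
If $y$ minimizes $F$ on $[0,R]^V$, then
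$$
F(y)-\inf F\le\frac{32\,mn}{R}\,e^{-R/(4k)},\qquad \|\Delta(y)\|_1\le\frac{32\,mn}{R^2}.
$$
\end{lemma}

\begin{proof}
By optimality, $\Delta_v(y)$ is nonnegative if $y_v=R$, nonpositive if $y_v=0$, and zero otherwise. Hence $\Delta(S_s)=\Phi$ for all $0<s<R$, where $\Phi=\frac12\|\Delta(y)\|_1$. Integrating over $(0,R)\setminus U$ in Lemma~\ref{cut} gives $\Phi\le16\,mnR^{-2}e^{-R/(4k)}$.

For $y'\in[0,2R]^V$, convexity gives $F(y)-F(y')\le\langle\Delta(y),y'-y\rangle\le R\Phi$. So doubling the box lowers the minimum by at most $16\,mnR^{-1}e^{-R/(4k)}$. Sum this bound over $R,2R,4R,\dots$. The minima tend to $\inf F$ by translation invariance.
\end{proof}

Letting $R\to\infty$, we see that the compact set $\cal M$ contains a table $\hat\Pv=(\hat p_{ij})$ with margins $(\mathbf r,\mathbf c)$. It is unique by~(\ref{stab}). This is the well-known \textit{extended ML estimate}, or maximum entropy table~\cite{RPF,Barvinok}. We may take $a_{ij}=\hat p_{ij}$ in~(\ref{F}). Then $F$ is at least the total entropy of the $\hat p_{ij}$, and it tends to this value as $\Pv(\theta)\to\hat\Pv$. Therefore, with $0\ln0=0$,
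\begin{equation}\label{KL}
E_t=\sum_{i,j}\Bigl[\hat p_{ij}\ln\frac{\hat p_{ij}}{p^{(t)}_{ij}}+(1-\hat p_{ij})\ln\frac{1-\hat p_{ij}}{1-p^{(t)}_{ij}}\Bigr].
\end{equation}

Take a sequence of parameter vectors whose tables tend to $\hat\Pv$, and a subsequence along which all differences $\theta_u-\theta_v$ converge in $[-\infty,\infty]$. Finiteness of the limit partitions $V$ into linearly ordered classes. Merge every maximal run of classes containing only rows, and likewise for columns. We obtain the \textit{levels} $V_0,\dots,V_L$, in increasing order, and we write $\ell_v=l$ for $v\in V_l$. (Theorem~\ref{power} will show in passing that they do not depend on the sequence.) A level is \textit{mixed} if it contains both rows and columns, and \textit{pure} otherwise. By construction:
\begin{itemize}
\item $\hat p_{ij}=1$ if $\ell_i>\ell_j$, and $\hat p_{ij}=0$ if $\ell_i<\ell_j$;
\item on a mixed level, $\hat p_{ij}=\sigma(\theta^*_i-\theta^*_j)$ with finite numbers $\theta^*_v$, determined up to an additive constant on that level;
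\item for $1\le l\le L$, there are $u\in V_{l-1}$ and $v\in V_l$ with $u\sim v$.
\end{itemize}
The ML estimate exists if and only if $L=0$.

Finally, let $\kappa_{ij}=\kappa_{ji}=\hat p_{ij}(1-\hat p_{ij})$ and $\kappa_v=\sum_{u\sim v}\kappa_{uv}$. The Laplacian of these weights and its quadratic form are
$$
(\Lap f)_v=\sum_{u\sim v}\kappa_{uv}(f_v-f_u),\qquad \En(f)=\sum_{i,j}\kappa_{ij}(f_i-f_j)^2 .
$$
We will also need the positive weights
\begin{equation}\label{pi}
\pi_i=r_i-\kappa_i=\sum_j\hat p_{ij}^{\,2},\quad \pi_j=c_j;\qquad
\pi'_i=r_i,\quad \pi'_j=c_j-\kappa_j .
\end{equation}
Since $\kappa_{ij}$ vanishes between different levels, $\pi(V_l)=\pi'(V_l)$ for every $l$.

\section{\label{conv}The iteration on the whole polytope}

\subsection{The growth of the parameters}

Define the scales
$$
\Lambda_t=k\ln\Bigl(1+\frac{t^{1/3}}k\Bigr),\qquad M_t=\Lambda_t+\omega\qquad(t\ge1).
$$
The sequence $\Lambda_t$ is increasing, with $\ln2\le\Lambda_t\le t^{1/3}$ and $\Lambda_{2t}\le2\Lambda_t$. From $\ln(1+x)\ge x/(1+x)$ we get
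\begin{equation}\label{scale}
e^{-3\Lambda_t/k}\le\Lambda_t^3/t .
\end{equation}
On the boundary there is no fixed point with which to compare the iterates. We use the solutions of two penalized problems instead.

\begin{lemma}\label{barrier}
For $0<\varepsilon\le1/2$ there are vectors $w^+,w^-\ge0$ such that, for all $t\ge0$ and $R>0$,
\begin{gather}
-w^--\omega-3\varepsilon t\le\theta^{(t)}\le w^++\omega+3\varepsilon t,\label{bar1}\\
\|w^\pm\|_d\le\sqrt{2mn}\,\Bigl(\frac R2+\sqrt{\frac2\varepsilon}\;e^{-R/(8k)}\Bigr),\label{bar2}\\
\sum_i(w_i^+)^2\le\frac{81\,m}{\varepsilon^2},\qquad \sum_j(w_j^-)^2\le\frac{81\,n}{\varepsilon^2}.\label{bar3}
\end{gather}
\end{lemma}

\begin{proof}
We construct $w=w^+$. The argument works for either order of the half-steps, so transposition then gives $w^-$.

Let $w$ minimize $F(w)+\varepsilon\sum_vd_vw_v$ over $w\ge0$. A minimizer exists, because $F\ge0$ and $d_v>0$. It satisfies $\Delta_v(w)\le\varepsilon d_v$, with equality if $w_v>0$. Hence
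$$
\TI w\le w-\ln(1-\varepsilon)\le w+2\varepsilon,\qquad \TII w\le w+\varepsilon .
$$
By Lemma~\ref{half}(a), $Tw\le w+3\varepsilon$. As $\theta^{(0)}\le w+\omega$, the upper bound in~(\ref{bar1}) follows by induction.

Form $S_s$, $X$ and $Y$ with the vector $w$. For $s>0$, Lemma~\ref{cut} gives
\begin{equation}\label{tail}
\varepsilon\,d(S_s)=\Delta(S_s)\le X(s)Y(s).
\end{equation}
Since $w=\int_0^\infty\mathbf 1_{S_s}\,ds$, Minkowski's inequality gives $\|w\|_d\le\int_0^\infty\sqrt{d(S_s)}\,ds$. Using $d(S_s)\le2mn$ on $U$ and~(\ref{tail}) outside $U$, we obtain~(\ref{bar2}).

If $s>0$, every row $i\in S_s$ has $r_i\ge D_i(w)\ge\sum_j\sigma(s-w_j)\ge Y(s)/2$. By~(\ref{tail}), $S_s$ therefore contains at most $2X(s)/\varepsilon$ rows. Consequently,
$$
\sum_iw_i^2\le\frac4\varepsilon\sum_i\int_0^\infty se^{-|w_i-s|}\,ds\le\frac4\varepsilon\sum_i(2w_i+1).
$$
Thus $x=(\frac1m\sum_iw_i^2)^{1/2}$ satisfies $x^2\le(8x+4)/\varepsilon$, which forces $x\le9/\varepsilon$.
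\end{proof}

Choose $R=12\Lambda_t$ and $\varepsilon=\Lambda_t/(2t)$. By~(\ref{scale}) and~(\ref{bar2}), $\|w^\pm\|_d\le8\sqrt{2mn}\,\Lambda_t$. Then~(\ref{bar1}) yields
\begin{equation}\label{growth}
\|\theta^{(t)}\|_d\le\sqrt{2mn}\,(18\Lambda_t+\omega).
\end{equation}

\subsection{A rate that holds for all margins}

\begin{theorem}\label{main}
For all $m,n$, all positive margins in ${\cal P}_{m,n}$, all starting values and all $t\ge1$,
$$
\frac{E_t}{mn}\lesssim\frac{M_t^2}t,\qquad
\frac{\|\Delta^{(t)}\|_1}{mn}\lesssim\frac{M_t}t,\qquad
\frac{\|\Pv^{(t)}-\hat\Pv\|_1}{mn}\lesssim\min\Bigl\{\sqrt{\frac{M_t}t},\ \frac{kM_t}t\Bigr\}.
$$
In particular, for $t\ge\max\{1,\omega^3\}$,
\begin{equation}\label{cube}
E_t\lesssim\frac{mn}{t^{1/3}},\qquad
\|\Delta^{(t)}\|_1\lesssim\frac{mn}{t^{2/3}},\qquad
\|\Pv^{(t)}-\hat\Pv\|_1\lesssim\frac{mn}{t^{1/3}} .
\end{equation}
\end{theorem}

\begin{proof}
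\textit{Step I.} For $d,D\in(0,N]$, $\tau>0$ and $z\in\R$, we claim that
\begin{equation}\label{young}
(D-d)z\le\tau K(d,D)+\frac{dz^2}\tau+N\Bigl(z-\frac\tau2\Bigr)_+ .
\end{equation}
Indeed, for $x\le1/2$, maximization over $D>0$ gives
$$
(D-d)x-K(d,D)\le d\,\bigl(-x-\ln(1-x)\bigr)\le dx^2 .
$$
Use this with $x=\min\{z/\tau,1/2\}$ and multiply by $\tau$. The remaining term $(D-d)(z-\tau x)$ is at most $N(z-\tau/2)_+$.

\textit{Step II.} Fix $t\ge1$. By~(\ref{G}) there is a time $t'\in(t,2t]$ with $G_{t'}\le E_t/t$. Let $y$ be the vector of Lemma~\ref{box} for $R=12\Lambda_t$. By~(\ref{scale}), $F(y)-\inf F\le3mn\Lambda_t^2/t$. Put
$$
z_i=\theta_i^{(t')}-y_i,\qquad z_j=y_j-\theta_j^{(t')} .
$$
Convexity gives $F(\theta^{(t')})-F(y)\le\sum_v(D_v(\theta^{(t')})-d_v)z_v$. Applying~(\ref{young}) with $\tau=t/4$, we get
\begin{equation}\label{rec0}
E_{2t}\le E_{t'}\le\frac{3mn\Lambda_t^2}t+\frac{E_t}4+\frac{4\|z\|_d^2}t+\sum_vN_v\Bigl(z_v-\frac t8\Bigr)_+ .
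\end{equation}
Here $\|z\|_d^2\lesssim mnM_t^2$, by~(\ref{growth}) and $0\le y\le R$.

For the last sum we use Lemma~\ref{barrier} again, now with $\varepsilon=1/96$, so that $3\varepsilon t'\le t/16$. It gives $z_v\le x_v+t/16$, where
$$
x_i=w_i^++\omega,\qquad x_j=w_j^-+\omega+R .
$$
Hence $(z_v-t/8)_+\le(x_v-t/16)_+\le4x_v^2/t$. By~(\ref{bar3}), $\sum_vN_vx_v^2\lesssim mnM_t^2$. So~(\ref{rec0}) becomes
\begin{equation}\label{rec}
E_{2t}\le\frac{E_t}4+C_1\,\frac{mnM_t^2}t
\end{equation}
with an absolute constant $C_1$.

\textit{Step III.} Let $B_t=tE_t/(mnM_t^2)$. Then $B_1\lesssim1$, since $E_1\le F(\theta^{(0)})\le mn(\ln2+2\omega)$. By~(\ref{rec}), $B_{2t}\le B_t/2+2C_1$. Thus $B_t\lesssim1$ for powers of two, and for all $t$ because $E_t$ is nonincreasing.

With $t'$ as in Step II, Lemma~\ref{half}(c) and~(\ref{G}) give
$$
\|\Delta^{(2t)}\|_1^2\le\|\Delta^{(t')}\|_1^2\le\frac{4mnE_t}t\lesssim\Bigl(\frac{mnM_t}t\Bigr)^2 .
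$$
Odd times $t\ge3$ follow by monotonicity, and $t=1$ from $\|\Delta\|_1\le2mn$. The bound on the table follows from~(\ref{stab}). Finally, $M_t\le2t^{1/3}$ when $t\ge\omega^3$.
\end{proof}

\subsection{Staircase tables}

By a \textit{staircase} we mean a binary table $\Qv$ whose $i$-th row consists of $s_i$ ones followed by zeros, where $s_{i'}-s_i\ge\lfloor(i'-i)n/m\rfloor$ for $i<i'$. It belongs to $\cal M$, being the limit of $\Pv(xf)$ as $x\to\infty$, with $f_i=s_i+\frac12$ and $f_j=j$.

Given $\theta$ and $h\in\mathbb Z$, let $\nu_h$ be the number of rows with $\theta_i\in[h,h+1)$, and let $q_h=\lfloor\nu_h/2\rfloor$. Then
\begin{equation}\label{pair}
\|\Pv(\theta)-\Qv\|_1\ge\frac34\sum_hq_h\Bigl\lfloor\frac{q_hn}m\Bigr\rfloor .
\end{equation}
To see this, list the rows counted by $\nu_h$ by increasing index, and pair the $a$-th with the $(a+q_h)$-th for $a=1,\dots,q_h$. Two paired rows of $\Qv$ differ in at least $\lfloor q_hn/m\rfloor$ columns. The corresponding entries of $\Pv(\theta)$ differ by at most $1/4$, because $\sigma'\le1/4$. Each such column therefore contributes at least $3/4$.

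\begin{theorem}\label{lower}
Let the margins be those of the staircase with $s_i=\lceil in/m\rceil$, and use the all-one start. There is an absolute constant $C_2$ such that, for $1\le t\le k^3/C_2$,
$$
E_t\gtrsim\frac{mn}{t^{1/3}},\qquad
\|\Delta^{(t)}\|_1\gtrsim\frac{mn}{t^{2/3}},\qquad
\|\Pv^{(t)}-\hat\Pv\|_1\gtrsim\frac{mn}{t^{1/3}} .
$$
\end{theorem}

\begin{proof}
The margins are positive, and $\hat\Pv=\Qv$. At least $m/2$ rows have $r_i\ge n/2$. By~(\ref{growth}), at most $m/4$ of these have $|\theta_i^{(t)}|>72\,t^{1/3}$. So at least $m/4$ rows lie in at most $H=146\,t^{1/3}$ of the intervals $[h,h+1)$.

Choose $C_2$ so that $k\ge256H$. The numbers $q_h$ of these intervals add up to at least $(m/4-H)/2\ge m/16$, whence $\sum_hq_h^2\ge m^2/(256H)$. As $\sum_hq_h\le m/2$, inequality~(\ref{pair}) gives
$$
\|\Pv^{(t)}-\hat\Pv\|_1\ge\frac34\Bigl(\frac{mn}{256H}-\frac m2\Bigr)\ge\frac34\cdot\frac{mn}{512H}.
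$$
The bound on $\Delta^{(t)}$ now follows from~(\ref{stab}). Since $\hat\Pv$ is binary, each term of~(\ref{KL}) equals $-\ln(1-|p_{ij}^{(t)}-\hat p_{ij}|)$, so $E_t\ge\|\Pv^{(t)}-\hat\Pv\|_1$.
\end{proof}

For fixed $t$, the three errors depend continuously on the margins, by~(\ref{stab}) and~(\ref{KL}). Hence the exponents in~(\ref{cube}) cannot be improved even for real margins in the relative interior.

\subsection{The parameters on the boundary}

Recall the levels and the weights~(\ref{pi}), and define the \textit{centered levels}
$$
\mu_v=\ell_v-\bar\ell,\qquad \bar\ell=\frac{\sum_v\pi_v\ell_v}{\sum_v\pi_v}.
$$
In this subsection, the constants may depend on the margins and on the start.

\begin{theorem}\label{power}
For all positive margins in ${\cal P}_{m,n}$ there are positive vectors $\mathbf b^*,\mathbf g^*$ with the following property. For every start there is an $x>0$ such that
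$$
t^{-\mu_i}\,b_i^{(t)}\to x\,b_i^*,\qquad t^{\mu_j}\,g_j^{(t)}\to g_j^*/x\qquad\text{for all }i,j .
$$
Moreover, $tE_t\to\sum_v\pi_v\mu_v^2$. On the boundary this limit is positive, and $\|\Pv^{(t)}-\hat\Pv\|_1$ has exact order $1/t$.
\end{theorem}

\begin{proof}
\textit{Step I.} We construct an approximate orbit. Put $\Phi_l=\sum_{v:\ell_v\ge l}\pi_v\mu_v$. Then $\Phi_0=\Phi_{L+1}=0$. Also $\Phi_l>0$ for $1\le l\le L$, because $\mu$ increases with the level and has $\pi$-mean zero.

On the mixed levels take $\theta^*$ as in Section~\ref{ext}, and on each pure level let $\theta^*$ be constant. Choose the additive constants successively so that
$$
\sum_{u\in V_{l-1},\ v\in V_l,\ u\sim v}e^{\theta^*_u-\theta^*_v}=\Phi_l\qquad(l=1,\dots,L).
$$
Define
$$
f_v=\sum_{u\sim v,\ \ell_u=\ell_v-1}e^{\theta^*_u-\theta^*_v}-\sum_{u\sim v,\ \ell_u=\ell_v+1}e^{\theta^*_v-\theta^*_u}.
$$
Then $f(V_l)=\Phi_l-\Phi_{l+1}=(l-\bar\ell)\,\pi'(V_l)$, so $f-\pi'\mu$ sums to zero over every level. On a pure level it is constant, hence zero. On a mixed level the weights $\kappa_{ij}$ form a connected graph. Consequently there is a $\xi\in\R^V$ with $f-\Lap\xi=\pi'\mu$. Let
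$$
\varphi_t=\mu\ln t+\theta^*+\xi/t .
$$

Expand $p_{ij}(\varphi_t)-\hat p_{ij}$. Up to $O(t^{-2})$, it equals $\kappa_{ij}(\xi_i-\xi_j)/t$ if $\ell_i=\ell_j$, it equals $e^{\theta_i^*-\theta_j^*}/t$ if $\ell_i=\ell_j-1$, it equals $-e^{\theta_j^*-\theta_i^*}/t$ if $\ell_i=\ell_j+1$, and it vanishes otherwise. Therefore
$$
\Delta(\varphi_t)=\frac{f-\Lap\xi}t+O(t^{-2})=\frac{\pi'\mu}t+O(t^{-2}).
$$
As $\pi'_i=r_i$, the half-step $\TI$ adds $\mu_i/t+O(t^{-2})$ to coordinate $i$. This changes $\Delta_j$ by $\kappa_j\mu_j/t+O(t^{-2})$, making it $c_j\mu_j/t+O(t^{-2})$. Then $\TII$ adds $\mu_j/t+O(t^{-2})$ to coordinate $j$. We have shown that
$$
T\varphi_t=\varphi_{t+1}+O(t^{-2}).
$$

\textit{Step II.} We show that $\zeta_t=\theta^{(t)}-\varphi_t$ tends to a constant vector. Integrating the Jacobians~(\ref{jac}) along segments, we can write
\begin{equation}\label{chain}
\zeta_{t+1}=W_t\zeta_t+O(t^{-2}),
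\end{equation}
where $W_t$ is the product of two stochastic matrices, one for each half-step. The errors are summable. Hence $\zeta_t$ is bounded, and both $\max\zeta_t$ and $\min\zeta_t$ converge.

All the segments stay within bounded distance of $\mu\ln t$. There the $D_v$ are bounded away from zero, since every row and column of $\hat\Pv$ has a positive entry. Also $p_{ij}(1-p_{ij})$ has exact order $t^{-|\ell_i-\ell_j|}$ there. Call each mixed level, and each single vertex of a pure level, a \textit{cell}. By~(\ref{jac}) there are constants $\delta,C'>0$ such that:
\begin{itemize}
\item $W_t(v,v)\ge\delta$, and $W_t(u,v)\ge\delta\,t^{-|\ell_u-\ell_v|}$ for $u\sim v$;
\item a step with transition matrix $W_t$ leaves the current cell with probability at most $C'/t$.
\end{itemize}
Call two cells adjacent if they lie in consecutive levels and contain vertices $u\sim v$, respectively. The resulting graph of cells is connected.

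For large $t$, consider the Markov chain with successive transition matrices $W_{2t-1},\dots,W_t$. Group its first steps into $q=\lfloor t/3\rfloor-1$ triples. Within a cell, any prescribed vertex is reached in two steps with probability at least $\delta^2$. So a triple moves to a prescribed adjacent cell with probability at least $\delta^3/(2t)$, and it stays in the current cell with probability at least $1-3C'/t$.

Join the cells of two given vertices by a shortest path, of length $a\le m+n$. Choose the $a$ triples in which the chain moves along this path, and use the last three to five steps to reach the target within its cell. Different choices give disjoint events. The corresponding entry of $W_{2t-1}\cdots W_t$ is thus at least
$$
\binom qa\Bigl(\frac{\delta^3}{2t}\Bigr)^a\Bigl(1-\frac{3C'}t\Bigr)^q\delta^5\ge\delta'>0,
$$
with $\delta'$ independent of $t$. By~(\ref{chain}), $\osc\zeta_{2t}\le(1-\delta')\osc\zeta_t+O(1/t)$, so the limit of $\osc\zeta_t$ is zero. This proves the first assertion, with $b_i^*=e^{\theta_i^*}$ and $g_j^*=e^{-\theta_j^*}$.

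\textit{Step III.} Let $o_t$ be the oscillation of $\zeta_t$ on a mixed level. The entries of $W_{t+1}W_t$ within this level are at least $\delta^2$, and the probability of leaving it is $O(1/t)$. Hence $o_{t+2}\le(1-\delta^2)o_t+O(1/t)$, which gives $o_t=O(1/t)$.

So a pair within a level has $p_{ij}^{(t)}-\hat p_{ij}=O(1/t)$ and contributes $O(t^{-2})$ to~(\ref{KL}). Pairs at least two levels apart contribute $O(t^{-2})$ both to~(\ref{KL}) and to $\|\Pv^{(t)}-\hat\Pv\|_1$. The pairs between $V_{l-1}$ and $V_l$ contribute $(\Phi_l+o(1))/t$ to both. Finally, $\sum_{l=1}^L\Phi_l=\sum_v\pi_v\mu_v\ell_v=\sum_v\pi_v\mu_v^2$, which is positive if $L\ge1$.
\end{proof}

\subsection{Integer margins in the interior}

We now return to the hypothesis of~\cite{BE} for an observed table.

\begin{theorem}\label{geom}
Let the margins be integers in the relative interior of ${\cal P}_{m,n}$. Let $\hat\theta$ be an ML estimate, and put $o_t=\osc(\theta^{(t)}-\hat\theta)$. For every start,
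\begin{equation}\label{lin}
\sinh o_t\le2mn^2\exp\Bigl(-\frac t{136\,mnk}\Bigr)\sinh o_0,\qquad o_0\le2k\ln(mn)+2\omega .
\end{equation}
Conversely, for $m=n$ large there are such margins for which any bound $\sinh o_t\le C'\rho^t\sinh o_0$, valid for all $t$ and all starts, must have $1-\rho\lesssim n^{-3}$. Here $C'$ may depend on $n$.
\end{theorem}

By Lemma~\ref{half}(a), the ranges of the vectors $\theta^{(t)}-\hat\theta$ span nested intervals, so $\theta^{(t)}$ is within $o_t$ of its limit in the sup norm. Thus $O\bigl(mnk\,(k\ln(mn)+\omega+\ln(1/\varepsilon))\bigr)$ steps give every parameter with relative error $\varepsilon<1$.

\begin{proof}
\textit{Step I.} We prove that every $S\subset V$ satisfies
\begin{equation}\label{cheeger}
\kappa(\partial S):=\sum_{u\in S,\ v\notin S,\ u\sim v}\kappa_{uv}\ge\frac{\min\{N(S),N(V\setminus S)\}}{8mn}.
\end{equation}
Form $S_s$, $X$ and $Y$ with $\hat\theta$, and let $\Gamma=[\min\hat\theta,\max\hat\theta]$. Suppose that $S_s$ is a nonempty proper subset of $V$, with row set $I$ and column set $I'$. The middle term of~(\ref{cuteq}) is then positive. It equals $|I|(n-|I'|)-d(I)+d(I')$, which is an integer. By continuity (or trivially, if $\Gamma$ is a point),
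$$
X(s)Y(s)\ge1\qquad(s\in\Gamma).
$$
In particular, each point of $\Gamma$ is within $\ln(mn)$ of some $\hat\theta_i$ and of some $\hat\theta_j$. Hence $\osc\hat\theta\le2k\ln(mn)$, which gives the bound on $o_0$.

Let $\alpha(s)$ and $\beta(s)$ be the fractions of the sums $X(s)$ and $Y(s)$ that come from $S$. For every $s$ we have $\kappa_{ij}\ge\frac14e^{-|\hat\theta_i-s|}e^{-|\hat\theta_j-s|}$. So, on $\Gamma$,
$$
\kappa(\partial S)\ge\frac{\alpha(1-\beta)+\beta(1-\alpha)}4=\frac{1-(1-2\alpha)(1-2\beta)}8 .
$$
If $\kappa(\partial S)\ge1/8$, then~(\ref{cheeger}) holds. Otherwise the continuous functions $1-2\alpha$ and $1-2\beta$ have one and the same sign throughout $\Gamma$. Passing to the complement of $S$ if necessary, assume $\alpha,\beta<1/2$. Each row $i\in S$ then satisfies
$$
\sum_{j\notin S}\kappa_{ij}\ge\frac{Y(\hat\theta_i)}8\ge\frac1{8X(\hat\theta_i)}\ge\frac1{8m}=\frac{N_i}{8mn},
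$$
and the columns of $S$ are treated in the same way. Summation gives~(\ref{cheeger}).

\textit{Step II.} Let $\lambda$ be the least positive eigenvalue of the problem $\Lap f=\lambda Nf$, with eigenvector $f$. Then $\sum_vN_vf_v=0$. Let $x$ be a median of $f$ with respect to the weights $N_v$. Integrating~(\ref{cheeger}) over the sets $\{f>s\}$ gives
$$
\sum_{i,j}\kappa_{ij}|f_i-f_j|\ge\frac1{8mn}\sum_vN_v|f_v-x|\ge\frac1{16mn}\sum_vN_v|f_v| .
$$
The last inequality holds because $|x|\sum_vN_v=|\sum_vN_v(f_v-x)|$. By Lemma~\ref{flow} with $z_{ij}=\kappa_{ij}(f_i-f_j)$, the left side is at most $k\|\Lap f\|_1=k\lambda\sum_vN_v|f_v|$. Therefore $\lambda\ge1/(16\,mnk)$.

Let $\JI$ and $\JII$ be the Jacobians~(\ref{jac}) at $\hat\theta$, and let $J=\JII\JI$. Each of the two replaces an updated coordinate $f_v$ by
$$
\frac{(d_v-\kappa_v)f_v+\sum_{u\sim v}\kappa_{uv}f_u}{d_v}.
$$
Hence $\pi'\JI=\pi$ and $\pi\JII=\pi'$ as row vectors, and $J$ preserves the $\pi$-mean. Let $f$ now be any vector of $\pi$-mean zero, and put $f'=\JI f$ and $h=\JII f'$. Define $\|\cdot\|_\pi$ and $\|\cdot\|_{\pi'}$ like $\|\cdot\|_d$. Jensen's inequality gives $\|f'\|_{\pi'}\le\|f\|_\pi$. Since $f'_i=h_i$,
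$$
\|f'\|_{\pi'}^2-\|h\|_\pi^2=\sum_j\Bigl[(c_j-\kappa_j)(f'_j-h_j)^2+\sum_i\kappa_{ij}(h_i-h_j)^2\Bigr]\ge\En(h).
$$
As $\pi\le N$, we have $\En(h)\ge\lambda\min_x\sum_vN_v(h_v-x)^2\ge\lambda\|h\|_\pi^2$. Thus
\begin{equation}\label{contr}
\|Jf\|_\pi^2\le(1-\eta)\|f\|_\pi^2,\qquad \eta=\frac\lambda{1+\lambda}\ge\frac1{17\,mnk}.
\end{equation}

\textit{Step III.} Put $z_v=e^{\theta_v-\hat\theta_v}$. In these coordinates the two half-steps are
$$
\frac1{z'_i}=\sum_j\frac{\hat p_{ij}/r_i}{\hat p_{ij}z_i+(1-\hat p_{ij})z_j},\qquad
z'_j=\sum_i\frac{\hat p_{ij}/c_j}{\hat p_{ij}/z_j+(1-\hat p_{ij})/z_i}.
$$
Apply the convexity of $x\mapsto1/x$, once to the outer and once to the inner average. For the result $z^+$ of a full step this gives
$$
z^+\le Jz,\qquad 1/z^+\le J(1/z).
$$

In the rest of this step, normalize $\pi$ to be a probability vector. Let $\Psi(z)=\|z\|_\pi^2\,\|1/z\|_\pi^2$. Let $\chi_1$ and $\chi_2$ be the angles which $z$ and $1/z$ make with the constant vector in $L^2(\pi)$. The angle $\chi$ between $z$ and $1/z$ has $\cos\chi=\Psi^{-1/2}$. All three angles are acute and $\chi\le\chi_1+\chi_2$, so
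$$
1-1/\Psi=\sin^2\chi\le(\sin\chi_1+\sin\chi_2)^2\le4\max\{\sin^2\chi_1,\sin^2\chi_2\}.
$$
Splitting $z$ and $1/z$ into their constant and mean-zero parts, we get from~(\ref{contr})
$$
\Psi(z^+)\le\Psi(z)(1-\eta\sin^2\chi_1)(1-\eta\sin^2\chi_2)\le\Psi(z)-\frac\eta4\bigl(\Psi(z)-1\bigr).
$$
Thus $\Psi-1$ shrinks at least by the factor $1-\eta/4$ in every step. On the other hand,
$$
\Psi-1=2\sum_{u,v}\pi_u\pi_v\sinh^2(\ln z_u-\ln z_v),
$$
which at time $t$ lies between $4\pi_{\min}^2\sinh^2o_t$ and $2\sinh^2o_t$. Before the normalization, $\pi_i\ge r_i^2/n\ge1/n$, $\pi_j\ge1$ and $\pi(V)\le2mn$. Hence $\pi_{\min}\ge1/(2mn^2)$, and~(\ref{lin}) follows.

\textit{Step IV.} For the converse, let $\Qv$ be the $n\times n$ staircase with $s_i=i-1$, and obtain the observed table from it by putting a one in position $(1,n)$. The zeros on the diagonal, the ones just below it, and this extra one form an alternating cycle through all $2n$ vertices. In~(\ref{F}), a one contributes at least $(\theta_j-\theta_i)_+$, and a zero at least $(\theta_i-\theta_j)_+$. Summing around the cycle gives $F(\theta)\ge\osc\theta$. So $F$ attains its minimum, and the margins are interior.

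By~(\ref{stab}), $\|\hat\Pv-\Qv\|_1\le2n$. Apply~(\ref{pair}) to $\hat\theta$, together with $\nu_h^2\le9q_h^2+\nu_h$, to get $\sum_h\nu_h^2\le25n$. The same argument bounds the analogous column counts $\nu'_h$. By the Cauchy--Schwarz inequality,
$$
\En(\hat\theta)\lesssim\sum_{h,h'}\nu_h\nu'_{h'}e^{-|h-h'|/2}\lesssim n .
$$
By the same inequality, for large $n$ an interval of length $n/800$ contains at most $n/4$ of the $\hat\theta_i$. At least $n/2-1$ rows have $r_i\ge n/2$, so $\min_x\|\hat\theta-x\|_d^2\gtrsim n^4$. Hence the least positive eigenvalue $\lambda_*$ of the problem $\Lap f=\lambda_*\diag(d)f$ satisfies $\lambda_*\lesssim n^{-3}$.

We pass to $J$ by the usual symmetrization for Gauss--Seidel iterations. For $0<x\le1$, let
$$
A(x)=x\Lap+\diag\bigl((1-x)\kappa_v-(1-x^2)d_v\bigr).
$$
Writing out the coordinates shows that $Jf=x^2f$ is equivalent to $A(x)\tilde f=0$, where $\tilde f_i=xf_i$ and $\tilde f_j=f_j$. Since $\kappa_v\le d_v$, we have $A(x)\preceq x\bigl(\Lap-(1-x)\diag(d)\bigr)$. The second smallest eigenvalue of $A(x)$ is therefore nonpositive at $x=1-\lambda_*$, while it is positive at $x=1$. It vanishes at some $x\in[1-\lambda_*,1)$.

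So $J$ has the eigenvalue $x^2<1$, with a real and necessarily nonconstant eigenvector $f$. Start from $\hat\theta+\varepsilon f$ in the assumed bound, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $x^{2t}\le C'\rho^t$ for all $t$, whence $\rho\ge x^2\ge1-2\lambda_*$.
\end{proof}

\section{\label{appl}Applications}

In the multipartite model of~\cite{BE}, a graph on $n$ vertices is divided into clusters, and the M-step fits a $\beta$-$\gamma$ model to each pair of clusters. These blocks have at most $n^2/2$ entries altogether. By~(\ref{cube}), $O(\varepsilon^{-3})$ inner steps from the all-one start bring the between-cluster log-likelihood within $\varepsilon n^2$ of its supremum. They also give the between-cluster probabilities with total error at most $\varepsilon n^2$. This number of steps does not depend on the graph, on the number of clusters, or on the current partition, and no test for interior margins is needed.

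Theorem~\ref{power} affects the way the fitted parameters should be read. The table
$$
\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}\qquad\text{has}\qquad
\hat\Pv=\begin{pmatrix}1/2&1/2&1\\1/2&1/2&1\end{pmatrix}.
$$
Its third column forms $V_0$, of $\pi$-weight 2, and the other vertices form $V_1$, of weight 5. Thus $\bar\ell=5/7$ and $tE_t\to10/7$. The parameters $b_1,b_2$ grow like $t^{2/7}$, while $g_1,g_2$ decay like $t^{-2/7}$ and $g_3$ grows like $t^{5/7}$. Every parameter tends to 0 or $\infty$, although four of the six probabilities tend to $1/2$. In general, a parameter has a finite positive limit if and only if its level equals $\bar\ell$, and this holds for at most one level. Ratios of row parameters, or of column parameters, within one level always have finite positive limits.

For the $n\times n$ table with ones in the positions $j\le i$, we have $\ell_i=2i-1$, $\ell_j=2j-2$, $\pi=d$ and $\bar\ell=n-\frac12$. Hence
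$$
\lim_{t\to\infty}tE_t=2\sum_{i=1}^ni\Bigl(2i-n-\frac12\Bigr)^2=\frac{n^4}3+O(n^3).
$$
For the all-one start, Theorem~\ref{main} gives $tE_t\lesssim n^4\ln^2(1+t^{1/3}/n)$. So that bound loses only the logarithmic factor as $t\to\infty$.

\section{\label{conc}Conclusions}

The $\beta$-$\gamma$ iteration converges to the extended ML estimate uniformly over all margins and all sizes of the table, with worst-case mean error of exact order $t^{-1/3}$. The position of the margins determines its eventual behaviour. In the interior it is geometric, with a polynomial time scale for observed tables. On the boundary the error has order $1/t$, and the parameters follow the power laws given by the centered levels.

We have not decided whether the logarithm in Theorem~\ref{main} can be removed, uniformly in the margins, when $t$ is much larger than $k^3$. The optimality of the ratio in Theorem~\ref{geom} is proved only for square tables. All the results concern the inner cycle, and no claim is made about the outer cycle of the EM algorithm.

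\end{document}
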